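# Polynomially many causal pieces in leaky spiking neural networks with perturbed thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial upper bounds on the number of causal pieces of deep single-spike networks are known for a few neuron models whose pieces become polyhedral after a change of variables. They do not cover the standard current-based leaky integrate-and-fire (LIF) neuron, for which the available bound is superexponential in the width.

We prove a polynomial bound, valid outside a small set of thresholds, for all neuron models with stable finite-dimensional linear dynamics and continuous postsynaptic responses. Weights of either sign and bounded synaptic delays are allowed. Fix the model, the depth $L$ and the input dimension $N_0$. Take any network of width at most $N$ with weights bounded by $W$, and draw its thresholds independently and uniformly from subintervals of $[1,2]$ of length $\sigma$. With probability at least $1-\eta$, it has at most $N^{(2L-1)(N_0-1)}\operatorname{polylog}(NW/(\sigma\eta))$ causal pieces. The exponent of $N$ is optimal for LIF networks with $L\ge2$ and any pair of time constants. The proof also gives approximation lower bounds for such networks. Some dependence on $W$ is necessary in our class of models.

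## 1 Introduction

A causal piece of a single-spike neural network (SNN) consists of all inputs for which the same subnetwork causes the output spikes [1]. Counting these pieces is the spiking counterpart of counting the linear regions of a ReLU network. The count bounds the approximation error of non-leaky networks from below. In experiments, it correlates with training success for both non-leaky and leaky neurons [1].

Dold, Elbrächter and Petersen [2] gave two kinds of upper bounds. Their combinatorial bounds apply regardless of the neuron model, but grow superexponentially with the width $N$. Their hyperplane bounds are polynomial in $N$, but require spike times to be piecewise affine after a change of variables. This covers the ReLU-type response, non-leaky neurons and instantaneous synapses.

It leaves out the neuron that has both a leak and a synaptic time constant, with response

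$$
K(t)=\frac{e^{-t/\tau_m}-e^{-t/\tau_s}}{1/\tau_s-1/\tau_m}\quad\text{or, if }\tau_m=\tau_s,\quad K(t)=te^{-t/\tau_s},\qquad t\ge0. \tag{1}
$$

This is the standard current-based LIF neuron, which is used for exact-gradient training and on neuromorphic hardware [4, 5]. Its causal pieces have curved boundaries. Already in the second layer, a boundary is defined by a sum of $N$ implicitly given nonlinear functions, and general bounds on the intersections of such hypersurfaces are exponential in $N$. Can a network use this curvature to create exponentially many pieces?

We show that it cannot, unless its weights are extremely large or its thresholds lie in a very small set. The result holds for every neuron with stable linear subthreshold dynamics, continuous responses and bounded delays (Assumption 3.2). Let the weights be arbitrary subject to a bound $W$, and draw the thresholds uniformly from a cube of side $\sigma$. Then, with probability at least $1-\eta$ (Theorem 5.6),

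$$
\boxed{\ \mathfrak C_\diamond(\Phi)\le C\,N^{(2L-1)(N_0-1)}\log^{C}\!\Big(\frac{NW}{\sigma\eta}\Big).\ } \tag{2}
$$

The constant $C$ depends on the model, the depth and the input dimension, and we do not make it explicit. The bound counts every piece in $\mathbb R^{N_0}$, however small and of whatever dimension. It remains polynomial in $N$ even when $W$, $1/\sigma$ and $1/\eta$ are exponential in $N$. Changing a threshold is equivalent to rescaling the neuron's incoming weights, so (2) also applies to a common threshold with slightly perturbed gains.

The exponent in (2) is optimal. For every response (1) and every $L\ge2$, there are networks without delays and with polynomially bounded weights such that

$$
\boxed{\ \mathfrak C_\diamond(\Phi)=\Omega\big(N^{(2L-1)(N_0-1)}\big)\ } \tag{3}
$$

throughout a cube of thresholds of inverse polynomial side length (Proposition A.1). Table 1 compares the bounds.

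| Model | Upper bound | Valid for |
|---|---|---|
| ReLU-type, or non-leaky with exponential synapses; no delays [2] | $\mathcal O(N^{(4L-3)(N_0-1)})$ | all parameters |
| Current-based LIF, no delays [2] | $e^{2(L-1)N\log N+\mathcal O(N)}$ | all parameters |
| Current-based LIF with delays [2] | $2^{LN^2}$ | all parameters |
| Assumption 3.2, including LIF with bounded delays (Theorem 5.6) | $N^{(2L-1)(N_0-1)}\operatorname{polylog}\frac{NW}{\sigma\eta}$ | all weights bounded by $W$; all but a fraction $\eta$ of thresholds |

**Table 1.** Dependence on the width for fixed depth and input dimension.

The proof replaces the network by a rational function. Spike times are discontinuous, so they cannot be approximated uniformly. Instead, we construct a rational surrogate that reproduces them *exactly* once its thresholds are moved slightly, by amounts that depend on the input. Its degree grows by a factor of about $N^2$ per layer and is polylogarithmic in the inverse size of the move. We then show that, for most thresholds, so small a move creates no new sign pattern. This reduces the problem to counting sign patterns of polynomials in $N_0-1$ variables.

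The surrogate also gives approximation lower bounds, which the argument of [1] does not provide when the map on a piece is nonlinear. Up to logarithmic factors, a network with perturbed thresholds can follow at most $N^{2L-2}$ oscillations of a target along a bounded segment (Corollary 5.7). This exponent is attained too.

Finally, Appendix A.2 examines the dependence on $W$. For oscillatory responses it is necessary. For LIF neurons we do not know whether a polynomial bound holds for all parameters, but for $\tau_m=\tau_s$ such a bound would imply $\mathsf{VP}\neq\mathsf{VNP}$.

## 2 Related work

The first estimates of the number of pieces of SNNs appear in [1, 6]. The closest results to ours are those of [2], described above, and of Singh, Montúfar and Kutyniok [3], who treat positive weights and the ReLU-type response. The polynomial bounds in both works rest on polyhedral geometry and hold for all parameters. Our bound concerns different models and excludes a small set of thresholds.

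ReLU networks have at most $\mathcal O(N^{LN_0})$ linear regions, and this order is attained [7]. Hanin and Rolnick [8] use random biases to bound the expected density of regions in terms of gradient norms. In (2), the size of the weights enters only through a logarithm. Our setting, a worst-case instance under a small random perturbation, is the smoothed analysis of Spielman and Teng [9]. For networks with smooth activations, the standard topological bounds are exponential in the number of neurons [10].

Replacing gates by Newman's rational approximants [11] is a method from circuit complexity [12]. Telgarsky applied it to ReLU networks [13] and used oscillation counts to separate depths [14]. The median of shifted approximants in Lemma 4.1 is borrowed from [15]. The new steps here are a surrogate of near-optimal degree for a first threshold crossing, and the transfer of the exact piece count to that surrogate.

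Our lower bound uses spiking neurons as coincidence detectors, as in Maass [16]. It passes from the ReLU-type response to (1) by the time rescaling of [2, Appendix A.1]. Proposition A.3 adapts the argument of Koiran and Tavenas for the real $\tau$-conjecture [17]. That conjecture is likewise known to hold on average [18].

## 3 Background

We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $\chi(x)=\min\{1,x_+\}$. Networks are feedforward, with depth $L$ and widths $N_0,\dots,N_L\le N$, where $N_0\ge2$. We put $d=N_0-1$ and $n=N_1+\dots+N_L$. An input $b\in\mathbb R^{N_0}$ gives the spike times of layer $0$.

**Definition 3.1 (Neuron with linear dynamics).** A neuron $v$ has a matrix $A_v\in\mathbb R^{q\times q}$ and a threshold $\vartheta_v$. Its synapse from neuron $j$ of the preceding layer has a delay $\Delta_{vj}$ and a weight vector $w_{vj}\in\mathbb R^q$ with $e_1^\top w_{vj}=0$. With *arrival times* $a_j=t_j+\Delta_{vj}$, its potential and spike time are

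$$
u_v(t)=\sum_{j:\,a_j\le t}e_1^\top e^{A_v(t-a_j)}w_{vj},\qquad t_v=\inf\{t:u_v(t)\ge\vartheta_v\},
$$

where $\inf\emptyset=\infty$. We write $M_v(t)=\max_{r\le t}u_v(r)$.

The condition $e_1^\top w_{vj}=0$ makes the potential continuous. It excludes instantaneous synapses.

**Assumption 3.2.** There are $\kappa\ge1$ and $W\ge2$ such that, for all $v,j$ and $t\ge0$,

$$
\|A_v\|\le\kappa,\qquad \|e^{A_vt}\|\le\kappa e^{-t/\kappa},\qquad 0\le\Delta_{vj}\le\kappa,\qquad \|w_{vj}\|\le W .
$$

Thresholds are normalised to lie in $[1,2]$.

The response (1) arises from $A_v=\begin{pmatrix}-1/\tau_m&1\\0&-1/\tau_s\end{pmatrix}$ and weight vectors that are multiples of $e_2$. One $\kappa$ serves for all time constants in a compact subset of $(0,\infty)$, so these may differ between neurons. Larger $q$ allows several receptor types, passive compartments, subthreshold adaptation and damped resonance.

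**Definition 3.3 (Causal sets and pieces [1, 2]).** Fix $\diamond\in\{<,\le\}$. The *causal set* of $v$ is $\{j:a_j\diamond t_v\}$ if $t_v<\infty$, and is empty otherwise. The *causal pattern* of an input lists the causal sets of all neurons. Its *causal subnetwork* retains those of the output neurons and, recursively, those of all neurons that occur in a retained set. The number of distinct causal subnetworks over $b\in\mathbb R^{N_0}$ is the *number of causal pieces* $\mathfrak C_\diamond(\Phi)$.

For upper bounds it suffices to count causal patterns. We write $\Phi_\vartheta$ for the network with threshold vector $\vartheta\in[1,2]^n$, all other parameters being fixed.

In Sections 4 and 5, constants depend only on $N_0,L,q,\kappa$ unless stated otherwise. We work with a precision $\delta\in(0,1/10)$, chosen at the end, and set

$$
\Lambda=\log\frac{NW}{\delta},\qquad H=\kappa\log\frac{2\kappa NW}{\delta},\qquad H'=L(H+\kappa),\qquad T=2N_0(H'+1).
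$$

The notation $\tilde{\mathcal O}$ hides factors $C\Lambda^C$. Note that $T=\mathcal O(\Lambda)$. Arrivals of age at least $H$ together contribute at most $\delta/2$ in modulus to a potential. Every potential has Lipschitz constant at most $B=\kappa^2NW$, and we put $\rho=\delta/(8B)$.

## 4 Rational surrogates for leaky spiking neurons

### 4.1 Rational approximation

All rational functions below have denominators without real zeros. This is no restriction when approximating on a compact set: replace $P/S$ by $PS/(S^2+\epsilon')$ with $\epsilon'>0$ small, which at most doubles all degrees.

The *degree* of $P/S$ is the larger of the total degrees of $P$ and $S$. Its *size* is the sum, over all variables, of its degree in that variable. Clearing denominators gives the following rule.

> **Substitution rule.** If $F$ has degree $e_i$ in its $i$-th variable and $f_i$ has size at most $k_i$, then $F(f_1,f_2,\dots)$ has size at most $\sum_ie_ik_i$. The same holds with degree in place of size.

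By *subanalytic* we mean definable in the real field with restricted analytic functions. A restricted analytic function agrees on $[-1,1]^k$ with a function analytic near that cube, and is zero elsewhere. We use three standard facts [19–21].

* Subanalytic sets and functions admit cell decompositions, and subanalytic maps do not increase dimension.
* A positive subanalytic function on $(0,r_0)$ lies between $r^c$ and $r^{-c}$ for some $c$ and all small $r$.
* Every subanalytic function is a *term*: a finite composition of constants, addition, multiplication, $1/x$ (with $1/0=0$), roots $x_+^{1/p}$ and restricted analytic functions.

The last fact is usually stated piecewise. By quantifier elimination the pieces are defined by signs of terms, and $x^{-1}\sqrt{x^2}=\operatorname{sgn}x$ combines them into one term.

**Lemma 4.1.** *Let $F$ be Lipschitz and subanalytic on a compact box $X\subset\mathbb R^k$. There is $C=C(F)$ such that, for every $\epsilon\in(0,1/4)$, some rational function of degree at most $C\log^C(1/\epsilon)$ is within $\epsilon$ of $F$ on $X$.*

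*Proof.* Extend $F$ to $\mathbb R^k$ by projecting onto $X$, and write it as a term. Let $X'$ be a box containing the $1$-neighbourhood of $X$. Consider the functions $g$ and $g\pm1$, where $g$ runs over the subterms. There is a compact subanalytic set $Z$ with $\partial X'\subseteq Z\subset X'$ and $\dim Z<k$, such that on $X'\setminus Z$ all these functions are continuous and have locally constant sign.

By the second fact, there is $c$ with the following property for small $r$. At points of $X'$ at distance at least $r$ from $Z$, each of these functions either vanishes or has modulus in $[\mu,1/\mu]$, where $\mu=r^c$.

Let $\pi$ be the projection onto the cube $[-1,1]^{k'}$ of the relevant dimension. In the term, replace $1/x$ by $x/\max\{x^2,\mu^2\}$, and replace each restricted analytic function $\phi(x)$ by

$$
\phi(\pi(x))\prod_i\chi\big(1-(|x_i|-1)/\mu\big).
$$

The resulting continuous function $F_r$ equals $F$ at all points of $X'$ at distance at least $r$ from $Z$.

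To deal with points near $Z$, we use $2k+1$ shifts $v_0,\dots,v_{2k}$. The $(k+1)$-tuples of shifts that move one common point into $Z$ form a set of dimension at most $k+(k+1)(k-1)<k(k+1)$. For generic shifts, every $y$ therefore has $y+v_i\in Z$ for at most $k$ indices. Hence the subanalytic function

$$
h\longmapsto\max_{|v_0|,\dots,|v_{2k}|\le h}\ \min_{y\in X}\ \operatorname{median}_i\operatorname{dist}(y+v_i,Z)
$$

is positive, and so is at least $r:=h^{c'}$ for some $c'>0$ and all small $h$. For maximising shifts, at least $k+1$ of the values $F_r(y+v_i)$ are within $\mathcal O(h)$ of $F(y)$. Their median is therefore within $\mathcal O(h)$ of $F(y)$ on all of $X$. Take $h$ to be a small multiple of $\epsilon$.

This median is a composition of a bounded number of sums, products, constants of modulus $\mu^{-\mathcal O(1)}$, and the maps $|x|^{1/p}$ ($p\ge1$), $1/\max\{x,\mu^2\}$ and $\phi\circ\pi$. On a box of radius $\mu^{-\mathcal O(1)}$, each operation is bounded and Hölder continuous, with a fixed exponent and with constants $\mu^{-\mathcal O(1)}$.

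For any fixed $a$, each operation also has a rational approximant there with error $\mu^a$ and degree $\log^{\mathcal O(1)}(1/\mu)$. Indeed, $|x|^{1/p}$ has approximants of degree $m$ and error $\mathcal O(e^{-c\sqrt m})$ on $[-1,1]$ [11, 22]. Maxima and $\pi$ are built from $|x|$. Analytic functions have geometrically convergent polynomial approximants on a slightly enlarged cube. Composing these approximants, with $a$ large, proves the lemma. ∎

### 4.2 Probing the membrane potential

Fix a neuron with $p\le N$ presynaptic spike times $s\in[0,T+3]^p$, and drop the index $v$. To its arrival times $a_1,\dots,a_p$ we add a fictitious arrival $a_0=T$ of weight zero.

Between arrivals, the potential belongs to a finite-dimensional family, to which Lemma 4.1 applies. To keep the degree low, we avoid sorting the arrivals. Instead we examine a few fixed intervals around each of them.

Cover $\{t:\rho\le|t|\le T\}$ by $\mathcal O(\Lambda)$ closed intervals $I$ contained in this set, each of length at most $\min\{1,\operatorname{dist}(0,I)/2\}$. A *probe anchored at $j$* is a pair $(j,I)$, where $I$ is one of these intervals or $I=\{0\}$. We identify it with the interval $J=a_j+I$ and denote its left endpoint by $l_J$. There are $\tilde{\mathcal O}(p)$ probes.

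For $I=\{0\}$, set $\phi_J=1$ and $z_J=u(a_j)e_1$. Otherwise set

$$
\phi_J=\chi\Big(1-\sum_{k=0}^p\chi\big(2-\tfrac4\rho\operatorname{dist}(a_k,J)\big)\Big),\qquad
z_J=\sum_{k=1}^p\chi\big(\tfrac4\rho(l_J-a_k)\big)\,e^{A(l_J-a_k)}w_k .
$$

In both cases, put

$$
u_J(t)=e_1^\top e^{A(t-l_J)}z_J,\qquad m_J=\phi_J\max_{t\in J}u_J(t).
$$

**Lemma 4.2.**

*(i) If $m_J>0$, then $u_J=u$ on $J$ and $m_J\le\max_Ju$. Moreover, $J$ is a single point or contains no arrival time.*

*(ii) Let $t\in[0,T]$, and let $a_j$ be an arrival time nearest to $t$. Some probe $J$ anchored at $j$ satisfies $l_J\le t+\rho$ and $m_J\ge u(t)-\delta/8$. It either equals $\{a_j\}$, or contains $t$ and no arrival time.*

*Proof.* Part (i) is clear for single points. For other probes, $\phi_J>0$ forces every arrival to be at distance more than $\rho/4$ from $J$. Then $z_J$ is the state of the neuron at time $l_J$, and the claims follow.

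For (ii), if $|t-a_j|<\rho$, take $J=\{a_j\}$ and use $B\rho=\delta/8$. Otherwise choose $I$ containing $t-a_j$. Every arrival is then at distance at least $\operatorname{dist}(0,I)-|I|\ge\rho/2$ from $J$. Thus $\phi_J=1$ and $m_J=\max_Ju$. ∎

### 4.3 The surrogate neuron

**Proposition 4.3 (Surrogate neuron).** *There are rational functions $\tilde m_J(s)$ of size $\tilde{\mathcal O}(p)$ and $R(s,\vartheta)$ of size $\tilde{\mathcal O}(p^2)$ with the following properties. For all $s\in[0,T+3]^p$, $\vartheta\in[\frac12,3]$ and $t\in[0,T]$, we have $|\tilde m_J-m_J|\le\delta/4$, $R\le T+3$, and*

$$
M(t)\le\vartheta-\delta\ \Longrightarrow\ R(s,\vartheta)>t,\qquad
M(t)\ge\vartheta+\delta\ \Longrightarrow\ R(s,\vartheta)<t. \tag{4}
$$

*Proof.* We first construct a function $R_0$ that satisfies (4) with a margin, and then approximate it.

*Construction.* Put $\lambda=(4T+2)/\delta$ and define

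$$
h_J=\chi\Big(\frac{4(m_J-\vartheta)}{\delta}\Big),\qquad
f_J=\min_{r\in J}\big\{r+\lambda(\vartheta-u_J(r))_+\big\},\qquad
c_{J'J}=\chi\Big(\frac{l_J-l_{J'}}{\rho}\Big).
$$

Here $h_J$ indicates that the threshold is exceeded in $J$, $f_J$ estimates when this first happens, and $c_{J'J}$ indicates that $J'$ starts before $J$. Within this proof we add one further index $\infty$, with $l_\infty=f_\infty=T+1$ and $h_\infty=1$. Set

$$
\omega_J=h_J\prod_{J'\ne J}(1-c_{J'J}h_{J'}),\qquad R_0=\frac{\sum_J\omega_Jf_J}{\sum_J\omega_J}. \tag{5}
$$

Order the indices by left endpoint, breaking ties arbitrarily. Since $c_{J'J}=0$ unless $J'$ precedes $J$,

$$
\sum_J\omega_J\ \ge\ \sum_Jh_J\prod_{J'\prec J}(1-h_{J'})=1-\prod_J(1-h_J)=1. \tag{6}
$$

Thus $R_0$ is a convex combination of those $f_J$ with $\omega_J>0$. If $J\ne\infty$ is such an index, Lemma 4.2(i) shows that $u_J=u$ on $J$ and that $u>\vartheta$ somewhere in $J$. The factor with $J'=\infty$ forces $l_J<T+1+\rho$. Hence $R_0\le T+2+\rho$.

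*First implication.* Suppose $M(t)\le\vartheta-\delta$. Then $u\le\vartheta-\delta/2$ up to time $t+4\rho$. All probes lie in $[-T,\infty)$. So if $\omega_J>0$ and $r\in J$ satisfies $r\le t+4\rho$, the expression minimised in $f_J$ is at least $-T+\lambda\delta/2=T+1$. It follows that $R_0\ge t+4\rho$.

*Second implication.* Suppose $M(t)\ge\vartheta+\delta$, and let $t^*$ be the first time at which $u=\vartheta+\delta/2$. Then $0\le t^*\le t-4\rho$, and $u>\vartheta$ on $[t^*,t^*+2\rho]$. Lemma 4.2(ii) gives a probe $J^*$ with $h_{J^*}=1$ and $l_{J^*}\le t^*+\rho$.

Consequently, $\omega_J>0$ implies $l_J<t^*+2\rho$, and in particular $J\neq\infty$. Such a probe either meets $[t^*,t^*+2\rho]$ or lies to the left of $t^*$. In both cases it contains a time $r\le t^*+2\rho$ with $u(r)>\vartheta$. Hence $R_0\le t^*+2\rho\le t-2\rho$.

*Approximation.* Say that a quantity has *cost* $k$ if, for each constant $a$, it is uniformly within $e^{-a\Lambda}$ of a rational function of size $\tilde{\mathcal O}(k)$. The maps that produce $m_J,h_J,f_J,c_{J'J}$ have values and Lipschitz constants $e^{\mathcal O(\Lambda)}$ on the relevant ranges. Errors in their arguments can therefore be absorbed by increasing $a$.

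Each $c_{J'J}$ and each summand in $\phi_J$ or $z_J$ has cost $1$. This includes the summands $e_1^\top e^{A(a_j-a_k)_+}w_k$ of $u(a_j)$. To see this, use Newman's approximant for $|x|$ and a Taylor polynomial of degree $\mathcal O(\Lambda)$ for the exponential. By the substitution rule, $\phi_J$ and $z_J$ have cost $p$.

Next, consider

$$
F_1(A,z,l)=\max_{0\le r\le1}e_1^\top e^{Alr}z,\qquad
F_2(A,z,l,\alpha,\theta)=\min_{0\le r\le1}\big\{\alpha lr+(\theta-e_1^\top e^{Alr}z)_+\big\}.
$$

Both are Lipschitz and subanalytic on every box. They are positively homogeneous in $z$ and in $(z,\alpha,\theta)$, respectively. We have

$$
m_J=\phi_JF_1(A,z_J,|J|),\qquad f_J=l_J+F_2(A,\lambda z_J,|J|,1,\lambda\vartheta).
$$

After the homogeneous arguments are divided by a constant $e^{\mathcal O(\Lambda)}$, all arguments lie well inside a box that depends only on $q$ and $\kappa$. Lemma 4.1 shows that $m_J$, $h_J$ and $f_J$ have cost $p$. This provides $\tilde m_J$.

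Finally, the numerator and denominator in (5) have degree at most one in each $h_J$, $f_J$ and $c_{J'J}$. Substituting the approximants gives size

$$
\tilde{\mathcal O}(p)\cdot\tilde{\mathcal O}(p)+\tilde{\mathcal O}(p^2)\cdot\tilde{\mathcal O}(1)=\tilde{\mathcal O}(p^2).
$$

Each $\omega_J$ is a product of $\tilde{\mathcal O}(p)$ factors in $[0,1]$, and the denominator is at least $1$ by (6). Sufficiently small errors are thus amplified by at most $e^{\mathcal O(\Lambda)}$. For large $a$ we obtain $R$ with $|R-R_0|\le\rho$, as required. ∎

## 5 Derivation of the upper bound

### 5.1 Stability of sign patterns

Let $\mathcal F$ be a finite family of rational functions of $(x,\vartheta)\in\mathbb R^k\times\mathbb R^n$, where $k\ge0$. Let $\Sigma(\vartheta)\subseteq\{-1,0,1\}^{\mathcal F}$ be the set of sign vectors obtained as $x$ varies. Call $\vartheta$ *$\epsilon$-stable* if $\Sigma(\vartheta')=\Sigma(\vartheta)$ whenever $\|\vartheta'-\vartheta\|_\infty\le\epsilon$.

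**Lemma 5.1.** *Suppose that $\sum_{f\in\mathcal F}(1+\deg f)\le D$, where $D\ge2$. There is $C=C(k)$ such that:*

*(i) $|\Sigma(\vartheta)|\le CD^k$ for every $\vartheta$;*

*(ii) a uniformly random point of a cube $Q$ of side $\sigma$ fails to be $\epsilon$-stable with probability at most $Cn^3D^C\epsilon/\sigma$.*

*Proof.* Denominators have constant sign, so we may pass to the numerators $P$.

(i) Choose one point for each sign vector. For small $\gamma>0$, these points lie in distinct connected components of $\{x:\prod_P(P^2-\gamma^2)\ne0\}$. The complement of a hypersurface of degree at most $2D$ in $\mathbb R^k$ has $\mathcal O_k(D^k)$ components [23].

(ii) We use the projection step of cylindrical algebraic decomposition [24, Sections 5.1 and 11.1]. From at most $D$ polynomials of degree at most $D$, it produces $D^{\mathcal O(1)}$ polynomials of degree $\mathcal O(D^2)$ in one variable fewer. These bounds do not depend on the number of variables. Over a connected semialgebraic set on which the new polynomials have constant signs, the cylinder splits into connected cells on which the old ones have constant signs. Each cell projects onto the whole set.

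Eliminate the $k$ coordinates of $x$ in this way, and multiply the resulting nonzero polynomials. The product has degree at most $E=D^{\mathcal O_k(1)}$. Let $Z\subset\mathbb R^n$ be its zero set. Then $\Sigma$ is constant on every cube that misses $Z$. Every unstable point therefore lies in the Euclidean $\sqrt n\epsilon$-neighbourhood $U$ of $Z$.

By Basu and Lerario [25, Theorem 1.1], the $\epsilon'$-neighbourhood of the zero set of a nonzero polynomial of degree at most $E$ occupies at most a fraction $16enE\epsilon'/r$ of any ball of radius $r$. Their hypothesis $(4E+1)(n-1)\epsilon'\le r$ can be omitted, since otherwise this bound exceeds $1$. Take $r=\sigma/(2n)$ and integrate over all centres within distance $r$ of $Q$. These centres have volume at most $(1+1/n)^n\sigma^n\le e\sigma^n$. Hence

$$
\operatorname{vol}(U\cap Q)\le 32e^2n^{5/2}E\,\frac\epsilon\sigma\,\operatorname{vol}(Q).\qquad∎
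$$

### 5.2 From causal patterns to sign patterns

We first confine all spikes to a short time window.

**Definition 5.2 (Approximate run).** An *approximate run* of $\Phi_\vartheta$ assigns to each neuron a time $t_v\in[0,T)\cup\{\infty\}$, finite for input neurons. With potentials computed from the assigned times, every non-input neuron must satisfy

$$
\begin{cases}
u_v(t_v)\ge\vartheta_v-\delta\ \text{ and }\ M_v(t_v)\le\vartheta_v+\delta, & t_v<\infty,\\
M_v(T)\le\vartheta_v+\delta, & t_v=\infty .
\end{cases}
$$

Its causal pattern is defined from the assigned times as in Definition 3.3.

**Lemma 5.3.** *Every causal pattern of $\Phi_\vartheta$ is the pattern of an approximate run in which the first input spikes at time $T/2$.*

*Proof.* Fix an input $b$. Since $\vartheta_v\ge1$, every finite non-input spike occurs within time $H$ of an earlier arrival. By induction over the layers, all finite spikes and arrivals lie in $U=\bigcup_k[b_k,b_k+H']$. Moreover, each arrival lies at least $H$ before the right end of its component of $U$.

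Translate the components, together with their spikes, so that their order is kept and consecutive components are at distance $1$. A spike and its arrivals belong to the same component, so all delays and all order relations are preserved.

Within a component, arrivals from earlier components have age at least $H$ both before and after the translation. The potentials at corresponding times thus differ by at most $\delta$. Outside the components, they are at most $\delta/2$. The translated components span an interval shorter than $T/2$. A common shift that places the first input at $T/2$ now gives an approximate run. ∎

Compose the functions $R$ of Proposition 4.3 along the network. This gives a rational function $\tilde t_v(b,\vartheta)$ for every neuron, where input neurons keep their input times. First-layer neurons have $p=N_0=\mathcal O(1)$, so the substitution rule yields

$$
\deg\tilde t_v=\tilde{\mathcal O}(N^{2\ell-2})\qquad\text{for }v\text{ in layer }\ell\ge1. \tag{7}
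$$

**Lemma 5.4 (Exact reproduction).** *For every approximate run of $\Phi_\vartheta$ with input $b$, there is $\vartheta'$ with $\|\vartheta'-\vartheta\|_\infty\le2\delta$ such that $\tilde t_v(b,\vartheta')=t_v$ whenever $t_v<\infty$, and $\tilde t_v(b,\vartheta')\in(T,T+3]$ otherwise.*

*Proof.* We choose $\vartheta'$ layer by layer. Suppose the claim holds for the vector $s$ of surrogate times entering $v$. Spikes after $T$ have no effect before $T$. Hence the potential generated by $s$ agrees with that of the run on $(-\infty,T]$.

If $t_v=\infty$, take $\vartheta'_v=\vartheta_v+2\delta$ and apply (4) with $t=T$. If $t_v<\infty$, then $|M_v(t_v)-\vartheta_v|\le\delta$, so (4) gives

$$
R(s,\vartheta_v-2\delta)<t_v<R(s,\vartheta_v+2\delta).
$$

The intermediate value theorem provides $\vartheta'_v$. ∎

At $\vartheta'$, the causal set of $v$ can be read from the signs of

$$
\tilde t_v-T\qquad\text{and}\qquad\tilde t_v-\tilde t_j-\Delta_{vj}. \tag{8}
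$$

Using these tests in every layer would give the exponent $2Ld$. To reach $(2L-1)d$, we use tests of lower degree in the output layer.

For an output neuron $v$, choose offsets $\xi_{J,+},\xi_{J,-}\in[0,\delta/4]$ for each of its probes, and consider the tests

$$
g_{J,\pm}=\tilde m_J(s)+\xi_{J,\pm}-\vartheta'_v\qquad\text{and}\qquad l_J-l_{J'}. \tag{9}
$$

Every arrival time, including $a_0=T$, is the left endpoint of a probe. The following *decoding rule* therefore uses only the signs of (9).

* If exactly one $g_{J,\pm}$ vanishes and $J$ is anchored at $j$, return $\{k\in[p]:a_k\le a_j\}$ for the label $+$, and $\{k\in[p]:a_k<a_j\}$ for the label $-$.
* Otherwise, let $l=\min\{l_J:g_{J,+}>0\}$, with $\min\emptyset=\infty$. Return $\{k\in[p]:a_k<l\}$ if $l\le T$, and $\emptyset$ if $l>T$.

**Lemma 5.5.** *Consider an approximate run and an output neuron $v$. Let $s$ be the vector of presynaptic surrogate times from Lemma 5.4. Suppose that the numbers $\tilde m_J(s)+\xi_{J,\pm}$ are distinct. Then the decoding rule returns the causal set of $v$ for some $\vartheta_v'$ with $|\vartheta'_v-\vartheta_v|\le5\delta$.*

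*Proof.* Each number $\tilde m_J+\xi_{J,\pm}$ is within $\delta/2$ of $m_J$. Choose $\vartheta^*\in[\vartheta_v+2\delta,\vartheta_v+3\delta]$ different from all of them. If $g_{J,+}>0$ at $\vartheta^*$, then $m_J>\vartheta_v+\delta$, and Lemma 4.2(i) gives

$$
l_J>\alpha\quad\text{for every arrival time }\alpha\text{ with }M(\alpha)\le\vartheta_v+\delta. \tag{10}
$$

If $t_v=\infty$, then (10) with $\alpha=T$ shows that the rule returns $\emptyset$ at $\vartheta^*$.

Now let $t_v<\infty$. Since $u(t_v)>0$ and $t_v<a_0$, there are consecutive arrival times $\alpha<\alpha'\le T$ such that $t_v\in[\alpha,\alpha']$ and the causal set is $\{k:a_k\le\alpha\}=\{k:a_k<\alpha'\}$. Lemma 4.2(ii), applied at $t_v$, gives a probe $J\subseteq[\alpha,\alpha']$ with $m_J\ge\vartheta_v-2\delta$. Its anchor arrives at $\alpha$ or at $\alpha'$.

If $m_J>\vartheta_v+4\delta$, then $g_{J,+}>0$ at $\vartheta^*$. Together with (10), this gives $\alpha<l\le\alpha'$, so the rule is correct at $\vartheta^*$.

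If $m_J\le\vartheta_v+4\delta$, take $\vartheta'_v=\tilde m_J+\xi_{J,+}$ when the anchor arrives at $\alpha$, and $\vartheta'_v=\tilde m_J+\xi_{J,-}$ when it arrives at $\alpha'$. This value is within $5\delta$ of $\vartheta_v$. Exactly one $g$-test vanishes, and the rule is again correct. ∎

### 5.3 The upper bound

**Theorem 5.6 (Polynomial upper bound).** *There is $C=C(N_0,L,q,\kappa)$ with the following property. Let $\Phi$ be a network of width at most $N$ satisfying Assumption 3.2. Let $\vartheta$ be uniformly distributed in an axis-parallel cube $Q\subseteq[1,2]^n$ of side $\sigma>0$. Then, for $\diamond\in\{<,\le\}$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
\mathfrak C_\diamond(\Phi_\vartheta)\le C\,N^{(2L-1)(N_0-1)}\log^C\!\Big(\frac{NW}{\sigma\eta}\Big).
$$

*Moreover, $\mathbb E\,\mathfrak C_\diamond(\Phi_\vartheta)\le CN^{(2L-1)(N_0-1)}\log^C(NW/\sigma)$.*

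*Proof.* Write the input as $b=(T/2,x)$ with $x\in\mathbb R^d$, and let $\xi$ collect the offsets of all output neurons. Let $\mathcal F_\xi$ consist of the tests (8) for hidden neurons and the tests (9) for output neurons, with surrogate times substituted for $s$. These are rational functions of $x$ and the thresholds.

*Degrees.* Let $L\ge2$. By (7), the $\mathcal O(N^2)$ hidden tests have degree $\tilde{\mathcal O}(N^{2L-4})$. Before substitution, each output neuron has $\tilde{\mathcal O}(N)$ tests of size $\tilde{\mathcal O}(N)$ and $\tilde{\mathcal O}(N^2)$ tests of size at most $2$. After substitution, their degrees sum to $\tilde{\mathcal O}(N^{2L-2})$. For $L=1$, each output neuron contributes $\tilde{\mathcal O}(1)$. In both cases, Lemma 5.1 applies with

$$
D=\tilde{\mathcal O}(N^{2L-1}),
$$

uniformly in $\xi$.

*The exceptional set.* For each $\xi$, the probability that $\vartheta$ is not $5\delta$-stable for $\mathcal F_\xi$ is at most $C_1(N\Lambda)^{C_1}\delta/\sigma$, where $C_1$ does not depend on $\delta$. Set $\delta=(\sigma\eta/(NW))^c$ with a sufficiently large constant $c$. Then this probability is at most $\eta$, and $\Lambda=\mathcal O(\log(NW/(\sigma\eta)))$.

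Stability is a semialgebraic condition on $(\vartheta,\xi)$. By Fubini's theorem, the thresholds that are unstable for almost every $\xi$ have probability at most $\eta$. Fix $\vartheta$ outside this set.

*Counting.* For each of the finitely many causal patterns of $\Phi_\vartheta$, choose an approximate run by Lemma 5.3, and choose its hidden thresholds $\vartheta'_v$ by Lemma 5.4. These choices do not involve $\xi$. For almost every $\xi$, the distinctness hypothesis of Lemma 5.5 holds for all chosen runs and all output neurons. We can therefore fix such a $\xi$ for which $\vartheta$ is also $5\delta$-stable.

By Lemmas 5.4 and 5.5, each causal pattern is decoded, by one fixed rule, from an element of $\Sigma(\vartheta')$ for some $\vartheta'$ with $\|\vartheta'-\vartheta\|_\infty\le5\delta$. The vector $\vartheta'$ depends on the pattern, but stability gives $\Sigma(\vartheta')=\Sigma(\vartheta)$. Hence

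$$
\mathfrak C_\diamond(\Phi_\vartheta)\le|\Sigma(\vartheta)|=\mathcal O(D^d)=\tilde{\mathcal O}\big(N^{(2L-1)d}\big).
$$

The thresholds that realise a given subnetwork form a projection of a Borel set, so the count is Lebesgue measurable. Integrating the quantile bound over $\eta\in(0,1)$ bounds its expectation. ∎

### 5.4 A lower bound for approximation

**Corollary 5.7.** *In the setting of Theorem 5.6, let $N_L=1$. Fix $t_0\in\mathbb R$ and points $b^0,\dots,b^k$, $k\ge1$, lying in this order on a segment in $[0,1]^{N_0}$. Suppose that, with probability greater than $1/2$, the output spike time is smaller than $t_0$ at all even-indexed points and larger than $t_0$, possibly infinite, at all odd-indexed points. Then*

$$
k\le C\,N^{2L-2}\log^C(kNW/\sigma).
$$

*Proof.* For these inputs, all finite spikes occur in $[0,1+H']\subset[0,T)$. The true spike times thus form approximate runs, and we may assume $t_0\le T$. Let $v$ be the output neuron. Apply Lemma 5.1, with no $x$-variables, to the $k+1$ functions $\tilde t_v(b^i,\vartheta)-t_0$. For $\delta=(\sigma/(kNW))^c$ with $c$ large, $\vartheta$ is $2\delta$-stable with probability at least $1/2$.

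Choose a stable $\vartheta$ at which the output alternates as assumed. By Lemma 5.4 and stability, the signs of $\tilde t_v(b^i,\vartheta)-t_0$ alternate too. The numerator of this function has at least $k$ sign changes on the segment, and (7) gives the claim. ∎

In particular, suppose a target takes values at most $t_0-\epsilon$ and at least $t_0+\epsilon$ alternately at these points, and $k$ exceeds the bound. Then the uniform approximation error is at least $\epsilon$ with probability at least $1/2$.

Combined with Proposition A.1(ii), this separates consecutive depths. For $L\ge2$, an LIF network of depth $L+1$ and width $N$ solves a task that requires width $N^{L/(L-1)-o(1)}$ at depth $L$, provided that the weights and $1/\sigma$ are polynomial in $N$.

## References

[1] D. Dold and P. Petersen. Causal pieces: analysing and improving spiking neural networks piece by piece. arXiv:2504.14015.

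[2] D. Dold, D. Elbrächter and P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484.

[3] M. Singh, G. Montúfar and G. Kutyniok. Polyhedral geometry of time-to-first-spike neural networks. arXiv:2609.11227.

[4] J. Göltz et al. Fast and energy-efficient neuromorphic deep learning with first-spike times. *Nature Machine Intelligence* 3, 2021.

[5] I. Comșa et al. Temporal coding in spiking neural networks with alpha synaptic function. ICASSP, 2020.

[6] M. Singh, A. Fono and G. Kutyniok. Expressivity of spiking neural networks. arXiv:2308.08218.

[7] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014. M. Raghu et al. On the expressive power of deep neural networks. ICML, 2017.

[8] B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.

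[9] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.

[10] M. Bianchini and F. Scarselli. On the complexity of neural network classifiers. *IEEE Trans. Neural Netw. Learn. Syst.* 25, 2014.

[11] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[12] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.* 50, 1995.

[13] M. Telgarsky. Neural networks and rational functions. ICML, 2017.

[14] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[15] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.

[16] W. Maass. Networks of spiking neurons: the third generation of neural network models. *Neural Networks* 10, 1997.

[17] P. Koiran. Shallow circuits with high-powered inputs. ICS, 2011. S. Tavenas. *Bornes inférieures et supérieures dans les circuits arithmétiques.* PhD thesis, ENS Lyon, 2014.

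[18] I. Briquel and P. Bürgisser. The real tau-conjecture is true on average. *Random Structures & Algorithms* 57, 2020.

[19] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15, 1986.

[20] J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. *Ann. of Math.* 128, 1988.

[21] L. van den Dries, A. Macintyre and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140, 1994.

[22] H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* 190, 2003.

[23] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[24] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[25] S. Basu and A. Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.

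[26] S. Tavenas. Improved bounds for reduction to depth 4 and depth 3. arXiv:1304.5777.

## A Appendix

### A.1 A matching lower bound for LIF networks

**Proposition A.1.** *Fix $\tau_m,\tau_s>0$, $L\ge2$ and $d=N_0-1\ge1$. There is $c$ such that, for all large $N$, each of the following is achieved by a network with response (1), no delays, width at most $N$ and weights of modulus at most $N^c$. Both hold for all thresholds in $[1,1+N^{-c}]$.*

*(i) $\mathfrak C_\diamond(\Phi_\vartheta)\ge\lfloor N/(6d)\rfloor^{(2L-1)d}$.*

*(ii) A single output alternates as in Corollary 5.7, with $k=\Omega(N^{2L-2})$.*

*Proof.* Put $m=\lfloor N/(6d)\rfloor$ and $\epsilon=c_0/m^2$, with $c_0$ a small absolute constant. We first use the response $t_+$, threshold $1$ and two inputs. The construction works like a vernier scale: two combs of $m$ spike triples distinguish $m^2$ relative positions.

*Encoding.* A hidden layer has $6m$ neurons with labels $(o,\gamma)$, namely

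$$
(mi+\nu,\,0)\quad\text{and}\quad(-j+\nu,\,1),\qquad 0\le i,j<m,\quad \nu\in\{0,\pm\tfrac14\}.
$$

The layer *displays* $X$ at scale $\zeta$ if neuron $(o,\gamma)$ spikes at time $t^\circ+\zeta(o+\gamma X)$, for some common $t^\circ$.

Consider inputs $(0,y)$ with $y\in[0,1/16]$. A neuron with weights $\alpha,\beta$ near $1/2$ spikes at time $(1+\beta y)/(\alpha+\beta)$. Choose

$$
\frac1{\alpha+\beta}=1+\epsilon o,\qquad \frac\beta{\alpha+\beta}=\frac12+16\gamma\epsilon m^2 .
$$

The first layer then displays $16m^2y$ at scale $\epsilon$.

*Hidden layers.* Suppose a layer displays $X=mi+j+y$ at scale $\zeta$, where $0\le i,j<m$ and $y\in[0,1/16]$. Measure time from $t^\circ$ in units of $\zeta$. Let

$$
\psi(t)=(1-4|t|)_+=4(t+\tfrac14)_+-8t_++4(t-\tfrac14)_+ .
$$

With weights $\mathcal O(1/\zeta)$, a neuron of the next layer can be given the potential

$$
u(t)=\alpha\sum_{i'=0}^{m-1}\psi(t-mi')+\beta\sum_{j'=0}^{m-1}\psi(t-X+j'). \tag{11}
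$$

Only the tents $i'=i$ and $j'=j$ overlap. For $\alpha,\beta$ near $2/3$, a single tent stays below threshold. The neuron spikes while the two overlapping tents are both rising, at time

$$
mi-\frac14+\frac1{4(\alpha+\beta)}+\frac{\beta y}{\alpha+\beta}.
$$

Choose $\frac1{4(\alpha+\beta)}=\frac3{16}+\epsilon o$ and $\frac\beta{\alpha+\beta}=\frac12+16\gamma\epsilon m^2$. The spike time is then $mi-\frac1{16}+\frac y2+\mathcal O(c_0)$, which does lie inside the rising phase $(mi+y-\frac14,\,mi)$. The new layer displays $16m^2y$ at scale $\epsilon\zeta$.

The causal set of each of these neurons determines $(i,j)$, since it shows which tents have begun. Also, $16m^2y$ ranges over all of $[0,m^2]$. Working backwards, we can therefore prescribe the pair $(i,j)$ in each of the $L-1$ hidden layers, as well as the last remainder $y$.

*Output layer.* For (i), use $m$ neurons of the form (11), with

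$$
\beta=\tfrac9{10},\qquad \alpha_k=1-\beta+4\beta y_k,\qquad y_k=\tfrac1{32}\big(1+\tfrac km\big),\qquad k\in[m].
$$

For $y\in[1/32,1/16]$, the potential increases on $[mi-\frac14,\,mi+y]$ with slope bounded away from zero. It satisfies $u(mi)=1+4\beta(y_k-y)$ and $u(mi+y)\ge1.03$. Thus neuron $k$ always spikes, its causal set determines $(i,j)$, and it spikes before the arrival at $mi$ exactly when $y<y_k$. Select the $m$ remainders $y_k-1/(64m)$.

The causal subnetwork contains a neuron of every layer. It therefore determines all $L-1$ pairs and the selected remainder, which gives $m^{2L-1}$ subnetworks. Now run $d$ copies on the inputs $(0,y^{(1)},\dots,y^{(d)})$, with zero weights between copies. Restricting causal sets to their own copy distinguishes $m^{(2L-1)d}$ subnetworks.

For (ii), use one copy and one output neuron with $\alpha=\beta=5/9$. Its potential has maximum $\frac59(2-4y)$, which equals $25/24$ at $y=1/32$ and $35/36$ at $y=1/16$. The last remainder is an increasing function of the input on each of $m^{2L-2}$ disjoint intervals. Selecting these two remainders in every interval gives inputs at which the output alternately spikes and stays silent.

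*Passing to LIF neurons.* Return to the original time units. At the selected inputs, all finite spikes lie in $[0,3/2]$. There is $\mu=m^{-\mathcal O(L)}$ such that all weights have modulus at most $1/\mu$, and such that every finite non-input spike time $t_v$ has two properties:

* it is at distance at least $\mu$ from the presynaptic spikes of its copy;
* for $0<h\le\mu$, we have $M_v(t_v-h)\le1-\mu h$ and $u_v(t_v+h)\ge1+\mu h$.

Multiply the input times by $\sigma$ and the weights by $1/\sigma$. Use the response (1) and any thresholds in $[1,1+\sigma]$. In units of $\sigma$, the response is $K(\sigma t)/\sigma=t_++\mathcal O(\sigma)$ on $|t|\le3$, where $K=0$ at negative times.

If the presynaptic times change by at most $\varepsilon'$, the potential changes by $\mathcal O(m(\varepsilon'+\sigma)/\mu)$ up to time $2$. By the second property, the spike time changes by $\mathcal O(m(\varepsilon'+\sigma)/\mu^2)$. For $\sigma=m^{-c'}$ with $c'$ large, all changes through the $L$ layers are below $\mu/3$. Causal sets within each copy are then preserved, which proves (i). In (ii), the silent output remains below threshold up to time $2$, so we may take $t_0=2\sigma$. ∎

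### A.2 Dependence on the size of the weights

**Proposition A.2.** *There are absolute constants $q,\kappa$ such that, for every $N\ge2$ and sufficiently large $W$, some network with $N_0=2$, $L=1$ and width $N$ satisfies Assumption 3.2 and has at least $2^N$ causal pieces for all thresholds in $[1,2]$.*

*Proof.* Let $p_i$ be the $i$-th prime. Give neuron $i$ the responses

$$
-\Gamma e^{-t}\Big(1-\cos\frac{\pi t}{4p_i}\Big)\qquad\text{and}\qquad 8te^{-t}
$$

to its two inputs. Both vanish at $0$ and are generated by one five-dimensional linear system, which is stable uniformly in $i$.

Consider the inputs $(0,8k-1)$, where $k$ divides $p_1\cdots p_N$. If $p_i\mid k$, the potential at time $8k$ is $8/e>2$, so the neuron spikes. Suppose $p_i\nmid k$. Outside $[8k-1,8k+3]$, the excitatory response is below $1$. On this interval the inhibitory response has no zero, and it dominates for large $\Gamma$. Hence neuron $i$ spikes exactly when $p_i\mid k$. ∎

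For LIF neurons, a bound that is uniform in the weights would imply a lower bound for arithmetic circuits.

**Proposition A.3.** *Consider networks with response $te^{-t}$, threshold $1$, no delays, four inputs, depth three and arbitrary real weights. If their number of causal pieces is bounded by a polynomial in the width, then $\mathsf{VP}\ne\mathsf{VNP}$ over $\mathbb R$.*

*Proof.* Write $k_i$ for the binary digits of $k$, and let

$$
P_m(y_0,\dots,y_{m-1})=\sum_{k=0}^{2^m-1}4^{-k^2}\prod_iy_i^{k_i}.
$$

This family is in $\mathsf{VNP}$, since its summand equals $\prod_{i,j}\big(1+k_ik_j(4^{-2^{i+j}}-1)\big)\prod_i\big(1+k_i(y_i-1)\big)$.

Substitute $y_j=16^{2^jx}$ for an integer $0\le x<2^m$. The $k$-th term becomes $4^{x^2-(k-x)^2}$, so the term $k=x$ exceeds the sum of all others. If we also negate $y_i$, the result has sign $(-1)^{x_i}$.

Suppose $\mathsf{VP}=\mathsf{VNP}$. By depth reduction [26, Theorem 1], $P_m$ is then a sum of at most $S=2^{\mathcal O(\sqrt m\log m)}$ products of $\mathcal O(\sqrt m)$ polynomials, each with at most $S$ monomials. Replace each factor $G$ by $(e^{\epsilon G}-1)/\epsilon$ with $\epsilon$ small, and expand. We obtain functions

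$$
f_i(x)=\sum_ac_{ia}\exp\Big(\sum_bc_{iab}e^{\lambda_bx}\Big)
$$

with $2^{\mathcal O(\sqrt m\log m)}$ terms in total, such that $\operatorname{sgn}f_i(x)=(-1)^{x_i}$ for all these $x$.

We evaluate them with spiking neurons. A *pair at $s$* consists of two spikes at times $s$ and $s+1$. With weights $c$ and $-c/e$, it contributes $ce^s\chi(t-s)$ to $e^tu(t)$. Given an input-independent pair at $r$ and pairs at $s_j>r+1$, we can therefore arrange

$$
e^tu(t)=\Gamma\Big[(t-r-1)_+-E\chi(t-r)-\sum_jc_je^{s_j}\chi(t-s_j)\Big].
$$

For finitely many inputs and large $E$, the bracket is negative after $r$ until it crosses zero, with slope $1$, at

$$
t^*=r+1+E+\sum_jc_je^{s_j}.
$$

As $\Gamma\to\infty$, the spike time tends to $t^*$. This remains true when the presynaptic times only converge to their stated values, since only inhibition has arrived near time $r$. Using $E$ and $E+1$ produces a new pair. Taking all $c_j=0$ produces a new reference pair, and the other pairs can be placed after it by increasing their values of $E$.

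Start from input pairs at $0$ and $\log(x+3)$. Up to additive constants, the three layers compute $\lambda_bx$, the inner sums, and the $f_i(x)$. The constants are absorbed into the weights of the next layer. Use the same constant for all outputs, and add a second-layer neuron that spikes at that time and has zero outgoing weights. For large $\Gamma$, it belongs to the causal set of output $i$ exactly when $f_i(x)>0$.

The network has width $2^{\mathcal O(\sqrt m\log m)}$ and at least $2^m$ causal pieces. This contradicts the assumed polynomial bound. ∎
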